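\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\const}{\mathrm{const}}

\begin{document}
\title{Computation of the highest attainable order of efficiency in smooth location models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, equivariant estimators of location are compared by the lengths of their equal-tailed confidence intervals. For positive, infinitely differentiable densities that satisfy a moment condition, we find the highest order to which one estimator can be efficient at all confidence levels. This order is four, eight or infinity, and the densities in each case are identified. In the second case the maximum likelihood estimator reaches only order four. For equivariant estimators with a stochastic expansion, efficiency of any odd order is shown to imply efficiency of the next order. The obstruction at order five is extended, in terms of two-point tests, to arbitrary statistics in smooth one-parameter families.
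\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{}{{\small THE HIGHEST ATTAINABLE ORDER OF EFFICIENCY}}

\section{Efficiency}

Let $X_1,\dots,X_n$ be independent with density $f(\cdot-\theta)$, and let $X$ have density $f$. Our assumption on $f$ is the following.

\medskip\noindent
(R) \emph{The density $f=e^{-\rho}$ is positive and infinitely differentiable on $\mathbb R$. For some $\delta>0$ and all $j\ge0$, $\sup_{|t|\le\delta}|\rho^{(j)}(X+t)|$ has finite moments of all orders.}
\medskip

\noindent The normal, logistic, Cauchy, Student and Gumbel densities are examples. For a translation equivariant estimator $T_n$ put $G_n(x)=P_0(\sqrt nT_n\le x)$. Levels $0<u<v<1$ give a confidence interval with coverage $v-u$ and normalized length $G_n^{-1}(v)-G_n^{-1}(u)$. The \emph{excess} $e_n(T;u,v)$ is this length minus its infimum over all equivariant estimators based on $n$ observations. We call $T_n$ \emph{efficient of order $k$} at $(u,v)$ if
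\[
e_n(T;u,v)=o(n^{-(k-1)/2}).
\]
For equal tails, $u=1-v=\Phi(-z)$ with $z>0$, we write $e_n(T;z)$ and speak of the level $z$.

Pfanzagl (1979) found that first order efficiency implies second order efficiency. The step from three to four was conjectured by Ghosh (1994) and proved by Akahira (1996). Venetiaan (2007) computed the quantiles of the maximum likelihood estimator $\hat\theta_n$ up to $o(n^{-3/2})$. With this expansion Klaassen and Venetiaan (2010) showed that, for equal tails, $\hat\theta_n$ is fourth order efficient among all equivariant estimators. Unequal tails are treated in Venetiaan (2013), and a fifth order expansion for $\hat\theta_n$ is given in Venetiaan (2009). In curved exponential families Kano (1998) obtained fifth order efficiency of the bias-adjusted maximum likelihood estimator, but only within a class of bias-adjusted Fisher consistent estimators.

We determine where this sequence of results ends when all equivariant estimators compete. Under (R) there are three cases (Theorem \ref{main}).
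\begin{itemize}
\item For normal and log-gamma densities, and for $f(x)\propto\exp(-ae^{\lambda x}-be^{-\lambda x})$, the estimator $\hat\theta_n$ is exactly optimal at every level $z$.
\item For $f(x)\propto\exp(-ae^{\lambda x}-be^{-\mu x})$ with $\lambda\ne\mu$, an explicit estimator is efficient of order eight at every level, while $\hat\theta_n$ fails at order five. No equivariant estimator is efficient of order nine at two different levels.
\item For all other densities, no equivariant estimator is efficient of order five at two different levels.
\end{itemize}
The lower bounds come with sharp constants. They lead to estimators whose $n^{-2}$ term is smaller than that of $\hat\theta_n$ at every level, whenever the score is skew and $1,\rho',\rho'',\rho'''$ are linearly independent (Theorem \ref{fifth}). For equivariant estimators with a stochastic expansion we prove that order $2k-1$ implies order $2k$, for all $k$, $u$ and $v$ (Theorem \ref{odd}). The last section treats order five for general families and arbitrary statistics. The division into three cases is claimed for location only.

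Several ingredients are known. Estimators that invert a likelihood ratio test go back at least to Huber (1968); for optimality at one fixed level see also Gupta et al.\ (2023). Bickel, Chibisov and van Zwet (1981) explained Pfanzagl's phenomenon by noting that a perturbed Neyman--Pearson test loses power only quadratically. Section 3 carries their idea to all orders, which spares us the computation of high cumulants. The exact optimality in the first case is elementary and rests on sufficiency or on a symmetric likelihood (cf.\ Rukhin (1978)). The estimator of order eight solves the median-modified score equation of Kenne Pagui, Salvan and Sartori (2017), who used it to reduce median bias.

\section{An expansion for the conditional distribution of the maximum likelihood estimator}

In Sections 2--4 we assume (R) and take $\theta=0$. Put $\eps=n^{-1/2}$ and, as in Venetiaan (2007),
\[
a_j=E\rho^{(j)}(X),\qquad \xi_j=\eps\sum_{i=1}^n(\rho^{(j)}(X_i)-a_j),\qquad \eta_3=E(f'/f)^3(X).
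\]
Since $\int|f'|<\infty$, the function $\rho$ is bounded below and tends to $\infty$ at $\pm\infty$. Partial integration gives $a_1=0$, $a_{j+1}=E\rho'\rho^{(j)}$ and $a_3=-\eta_3/2$. We choose the scale so that the Fisher information $a_2$ equals $1$. Let $\hat\theta_n$ be the smallest minimizer of $L_n(\theta)=n^{-1}\sum\rho(X_i-\theta)$, and put
\[
U=\sqrt n\hat\theta_n,\quad Y_i=X_i-\hat\theta_n,\quad b_j=\frac1n\sum_{i=1}^n\rho^{(j)}(Y_i),\quad \zeta_j=\sqrt n(b_j-a_j).
\]

A sequence is \emph{negligible} if it is $O(\eps^N)$ for every $N$, and events are negligible if their probabilities are. We write $V_n=O_*(\eps^k)$ if $\eps^{-k}V_n$, set to zero on a negligible event, is bounded in every $L^p$, $p<\infty$. Then $|V_n|\le\eps^{k'}$ outside a negligible event, for every $k'<k$. We say that $V_n$ has a \emph{stochastic expansion} if for every $N$
\begin{equation}\label{stoch}
V_n=\sum_{j=0}^N\eps^jQ_j(Z_n)+O_*(\eps^{N+1}).
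\end{equation}
Here the $Q_j$ are polynomials not depending on $n$, and $Z_n$ is a finite vector of normalized sums $\eps\sum(g(X_i)-Eg(X))$ of functions having all moments. The letter $K$ denotes positive constants, and ``const'' denotes nonrandom terms that may depend on $n$.

We start with Wald's (1949) consistency argument. Every $\theta\ne0$ in $[-\infty,\infty]$ has a neighbourhood $B$ such that, for large $M$,
\[
E\Bigl[\min\{M,\inf_{t\in B}\rho(X-t)\}-\rho(X)\Bigr]>0 .
\]
This follows from monotone convergence and the positivity of the Kullback--Leibler divergence. The variable in brackets has all moments, so its sample mean is positive outside a negligible event. By compactness, $P(|\hat\theta_n|>t)$ is negligible for each $t>0$. Outside a negligible event we also have $L_n''\ge\frac12$ on a fixed neighbourhood of $0$. Hence $|U|\le2|\xi_1|$ there, and $U=O_*(1)$.

Taylor's formula now turns the likelihood equation into
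\[
U=\xi_1+\eps\cdot(\text{a polynomial in }\eps,U,\xi_2,\xi_3,\dots)+O_*(\eps^{N+1}).
\]
Repeated substitution gives a stochastic expansion for $U$. Taylor's formula for $b_j$ then gives one for $\zeta_j$. The leading terms are
\begin{equation}\label{lead}
U=\xi_1+O_*(\eps),\qquad \zeta_j=\xi_j-a_{j+1}\xi_1+O_*(\eps).
\end{equation}

Every equivariant estimator differs from $\hat\theta_n$ by a function of $Y=(Y_1,\dots,Y_n)$. Given $Y$, the variable $U$ has density (cf.\ Fisher (1934))
\begin{equation}\label{cond}
p(x)\propto e^{-H(x)},\qquad H(x)=\sum_{i=1}^n\{\rho(Y_i+\eps x)-\rho(Y_i)\}.
\end{equation}
Let $F$ be the corresponding distribution function. Since $p>0$, every $G_n$ is continuous and strictly increasing. The Taylor terms of $H$ are $\eps^{j-2}b_jx^j/j!$, $j\ge2$.

Let $\Omega_n$ be the event, determined by $Y$, on which
\[
|b_2-1|\le n^{-3/8},\qquad \frac1n\sum_{i}\sup_{|t|\le\delta/2}|\rho'''(Y_i+t)|\le K,\qquad \int_{|x|>n^{1/8}}p(x)\,dx\le\eps .
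\]
For large $K$ its complement is negligible; for the third condition use Markov's inequality and $U=O_*(1)$. On $\Omega_n$, the function $H(x)-x^2/2$ and its first two derivatives are $O(n^{-1/8})$ for $|x|\le n^{1/8}$. Therefore, uniformly on $\Omega_n$,
\begin{equation}\label{unif}
\sup_x|F(x)-\Phi(x)|\to0,\qquad p\to\phi\ \text{ and }\ p'\to\phi'\ \text{ uniformly on compact sets}.
\end{equation}

Finally we expand $\exp(-H(x)+b_2x^2/2)$ in powers of $\eps$ on $|x|\le n^{1/8}$, keeping the $b_j$ fixed. Outside a negligible event, the remainder after $\eps^N$ is at most $\eps^{N+1}$ times a fixed polynomial in $|x|$. Integrating against $e^{-b_2x^2/2}$ and normalizing, we get, uniformly in $x$,
\begin{equation}\label{Fexp}
F(x)=\Gamma_N(x,\eps,b_2,\dots,b_{N+2})+O_*(\eps^{N+1}),
\end{equation}
where $\Gamma_N$ is smooth near $\eps=0$, $b_j=a_j$. Here we used that the conditional mass of $|x|>n^{1/8}$ is $O_*(\eps^{N+1})$, again by Markov's inequality. For $N=1$ the result is
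\begin{equation}\label{F1}
F(x)=\Phi(x\sqrt{b_2})+\tfrac16\eps a_3(x^2+2)\phi(x)+O_*(\eps^2).
\end{equation}

\section{Expansion for the length of a confidence interval}

Fix $u<v$. With $z_u=\Phi^{-1}(u)$, put $c_0=(z_u+z_v)/2$ and $h_0=(z_v-z_u)/2$.

\subsection{Finding the best estimator for given levels}

Let $(c,h)$ range over a small closed disc around $(c_0,h_0)$. For large $n$, on $\Omega_n$, the equation
\begin{equation}\label{root}
H(m+h)-H(m-h)=2ch
\end{equation}
has exactly one root $m=m(c,h)$ with $|m-c|\le1$. This root is continuous in $(c,h)$, and $m-c\to0$ uniformly. Off $\Omega_n$ we put $m=c$. By (\ref{unif}), the continuous maps
\[
\Psi_n(c,h)=(EF(m-h),\,EF(m+h))
\]
converge uniformly to the diffeomorphism $\Psi(c,h)=(\Phi(c-h),\Phi(c+h))$. Apply Brouwer's theorem to $x\mapsto(c_0,h_0)+x-\Psi^{-1}(\Psi_n(x))$. It gives $(c_n,h_n)\to(c_0,h_0)$ with $\Psi_n(c_n,h_n)=(u,v)$. We define
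\[
m_n=m(c_n,h_n),\qquad T_n^*=\hat\theta_n-\eps m_n .
\]
This estimator is equivariant, and the $u$ and $v$ quantiles of $\sqrt nT_n^*$ are $-h_n$ and $h_n$.

To expand it, replace $H$ in (\ref{root}) by its Taylor polynomial of degree $N+2$. This changes $m$ by $O_*(\eps^{N+1})$, uniformly in $(c,h)$. By the implicit function theorem the new root is a smooth function of $c$, $h$, $\eps$ and the $b_j$. Insert it in (\ref{Fexp}), put $b_j=a_j+\eps\zeta_j$ and use Taylor's formula. Then $m$ and $F(m\pm h)$ take the form (\ref{stoch}), uniformly in $(c,h)$, with coefficients that are smooth in $(c,h)$. Moments of $Z_n$ are polynomials in $\eps$, so
\[
\Psi_n=\Psi+\eps\Psi^{[1]}+\dots+\eps^N\Psi^{[N]}+O(\eps^{N+1})
\]
with smooth $\Psi^{[j]}$. The implicit function theorem, applied to the truncated sum, shows that $(c_n,h_n)$ is a smooth function of $\eps$ up to $O(\eps^{N+1})$. We have proved the following.

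\begin{lemma}\label{Tstar}
The numbers $c_n$ and $h_n$ have asymptotic expansions in integer powers of $\eps$, and $m_n$ and $\sqrt nT_n^*$ have stochastic expansions.
\end{lemma}

\subsection{Computation of the excess}

Let $T_n$ be any equivariant estimator. Adding a constant does not change its excess, so we may assume $G_n^{-1}(u)=-h$ and $G_n^{-1}(v)=h$, where $h$ depends on $n$. Put
\[
D=\sqrt n(T_n^*-T_n),\qquad s=h-h_n,\qquad J(x)=e^{c_nh_n}F(x+h_n)-e^{-c_nh_n}F(x-h_n).
\]
As $D$ is a function of $Y$, we have $G_n(y)=EF(m_n+D+y)$. The definition of $h$ therefore says that
\begin{equation}\label{levels}
EF(m_n+D\pm h)=EF(m_n\pm h_n).
\end{equation}
Combining these two equations gives the exact identity
\begin{equation}\label{ident}
\begin{split}
&E[J(m_n)-J(m_n+D)]\\
&\qquad=E\int_{h_n}^{h}\{e^{c_nh_n}p(m_n+D+y)+e^{-c_nh_n}p(m_n+D-y)\}\,dy .
\end{split}
\end{equation}

On $\Omega_n$, equation (\ref{root}) means that $J'(m_n)=0$. By (\ref{unif}), $J$ converges uniformly on $\mathbb R$, and with two derivatives on compact sets, to a function $J_0$ with
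\[
J_0'(x)=-2e^{-h_0^2/2}\phi(x)\sinh(h_0(x-c_0)).
\]
So $J_0$ increases strictly up to $c_0$ and decreases strictly afterwards. Also $J_0''(c_0)=-2h_0\omega$, where $\omega=e^{-h_0^2/2}\phi(c_0)$. It follows that, uniformly on $\Omega_n$ and for large $n$,
\begin{align}
J(m_n)-J(m_n+x)&\ge K^{-1}\min(x^2,1)&&\text{for all }x,\label{global}\\
J(m_n)-J(m_n+x)&=(h_0\omega+o(1))x^2&&\text{as }n\to\infty,\ x\to0.\label{local}
\end{align}
Put $A_n=E[J(m_n)-J(m_n+D);\Omega_n]\ge0$.

Suppose that $\limsup s\le0$. By (\ref{unif}) the right side of (\ref{ident}) is at most $o(1)$, so $D\to0$ in probability by (\ref{global}). Hence $G_n\to\Phi(c_0+\cdot)$ and $s\to0$. Now split the right side of (\ref{ident}) into three parts. The event $\Omega_n\cap\{|D|\le1\}$ contributes $(2\omega+o(1))s$, by bounded convergence. The event $\Omega_n\cap\{|D|>1\}$ contributes $o(1)$ times its probability, by (\ref{unif}), and this is $o(A_n)$ by (\ref{global}). The complement of $\Omega_n$ is negligible. Thus
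\begin{equation}\label{sA}
2s=(1+o(1))A_n/\omega+\text{a negligible term}.
\end{equation}

\begin{proposition}\label{excess}
The excess of $T_n^*$ at $(u,v)$ is negligible. Let $T_n$ be equivariant, $W_n=\sqrt n(T_n^*-T_n)$, $e_n=e_n(T;u,v)$ and $k>0$. The following statements hold, also along subsequences.

{\rm(a)} If $e_n\to0$, then $W_n-\beta_n\to0$ in probability for some constants $\beta_n$. If $e_n=O(n^{-k})$, they can be chosen so that $\eps^{-k}(W_n-\beta_n)$ is tight.

{\rm(b)} If $\eps^{-k}(W_n-\beta_n)\to W$ in law for some constants $\beta_n$, then $\liminf n^ke_n\ge h_0\Var W$, where the variance may be infinite.

{\rm(c)} If moreover $W_n-\beta_n=O_*(\eps^k)$, then $n^ke_n\to h_0\Var W$.
\end{proposition}

\begin{proof}
Apply (\ref{sA}) to estimators whose length is within $e^{-n}$ of the infimum. Since $A_n\ge0$, the excess of $T_n^*$ is negligible. So $e_n$ and $2s$ differ by a negligible term for every $T_n$.

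Part (a) now follows from (\ref{sA}) and (\ref{global}). For (b) we may pass to a subsequence on which $n^ke_n$ tends to a finite lower limit. There $\eps^{-k}D$ is tight, so along a further subsequence it tends in law to $W$ plus a constant. Now use (\ref{sA}), (\ref{local}) and Fatou's lemma.

In (c), $\sqrt nT_n$ differs from $\sqrt nT_n^*$ by $\const+o_P(1)$. Hence $s\to0$ and $D\to0$ in probability. Write $D=\eps^k(V_n+\beta_n')$ with $V_n=\eps^{-k}(W_n-\beta_n)$. Outside a negligible event, $V_n$ is bounded in every $L^p$, $D$ is uniformly small and $\Omega_n$ occurs. Let $E'$ denote expectation with this negligible event removed. By (\ref{levels}) and the mean value theorem, both quantities $E'[(D\pm s)(1+o(1))]$ are negligible, with uniform $o(1)$ terms. Subtracting and adding them shows that $s$ and $E'D$ are $o(E'|D|)$ up to negligible terms. Hence $\beta_n'\to-EW$. The claim follows from (\ref{sA}), (\ref{local}) and uniform integrability.
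\end{proof}

\subsection{Odd and even orders}

Suppose that $\sqrt nT_n$ has a stochastic expansion. By Lemma \ref{Tstar}, $W_n$ has the form (\ref{stoch}). After removing linear dependencies we may assume that $Z_n$ has a nonsingular normal limit $Z$. Then $\Var Q_j(Z)>0$ unless $Q_j$ is constant.

Let $e_n=o(n^{-(k-1)})$ for an integer $k\ge1$. By Proposition \ref{excess}(a), $Q_0$ is constant. If $Q_j$ were the first nonconstant polynomial and $j\le k-1$, part (c) would give $n^je_n$ a positive limit, which is impossible. So $Q_0,\dots,Q_{k-1}$ are constant, and (c) gives $n^ke_n\to h_0\Var Q_k(Z)$. We obtain the following theorem.

\begin{theorem}\label{odd}
Assume {\rm(R)}, and let $T_n$ be an equivariant estimator such that $\sqrt nT_n$ has a stochastic expansion. Let $0<u<v<1$ and let $k\ge1$ be an integer. If $T_n$ is efficient of order $2k-1$ at $(u,v)$, then $e_n(T;u,v)=O(n^{-k})$. In particular, $T_n$ is efficient of order $2k$ at $(u,v)$.
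\end{theorem}

Some restriction on $T_n$ is needed here. By part (c), $T_n^*+\eps^{k+1}\tanh(X_1-X_2)$ has excess of exact order $n^{-k}$ for any real $k>0$. The lower bounds below need no such restriction.

\section{Expansions for intervals with equal tails}

Now $c_0=0$ and $h_0=z$, and we write $T^*_{n,z}$ for $T_n^*$. An estimator that is good at two levels must be close to two of these estimators. The next lemma gives the resulting bound.

\begin{lemma}\label{two}
Suppose that $V_n\to N(0,\sigma^2)$ in law, $\sigma>0$, and that for all $z,y>0$
\[
\sqrt n(T^*_{n,z}-T^*_{n,y})=\const+\eps^k\{(z^2-y^2)V_n+o_P(1)\}.
\]
Let $T_n$ be equivariant. Then every subsequence has a further subsequence along which, for some $r\ge0$,
\begin{equation}\label{bound}
\liminf n^ke_n(T;z)\ge\sigma^2z(z^2-r)^2\qquad\text{for all }z>0 .
\end{equation}
In particular, $e_n(T;z)=o(n^{-k})$ holds for at most one $z$.
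\end{lemma}

\begin{proof}
There is nothing to prove if $n^ke_n(T;z)\to\infty$ for all $z$. Otherwise pass to a subsequence on which $n^ke_n(T;y)$ is bounded for some $y$. By Proposition \ref{excess}(a) we may assume that the centred variables $\eps^{-k}\sqrt n(T^*_{n,y}-T_n)$ and $V_n$ converge jointly in law to $(W,V)$. Part (b) shows that $\Var W<\infty$ and that, for every $z$,
\[
\liminf n^ke_n(T;z)\ge z\Var(W+(z^2-y^2)V)\ge\sigma^2z(z^2-r)^2 .
\]
Here $r=y^2-\Cov(W,V)/\sigma^2$, and the last step is the Cauchy--Schwarz inequality. A negative $r$ may be replaced by $0$.
\end{proof}

\subsection{Computation of the fifth order term}

By Lemma \ref{Tstar}, $c_n=c'\eps+O(\eps^2)$ for some $c'$, $h_n=z+O(\eps)$ and $m_n=O_*(\eps)$. Dividing (\ref{root}) by $2h_n$ and expanding gives
\begin{equation}\label{meq}
b_2m_n+\tfrac16\eps b_3h_n^2=c_n+O_*(\eps^3).
\end{equation}
From (\ref{F1}) we get
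\[
F(m_n+h_n)+F(m_n-h_n)-1=\phi(z)\{2m_n+\tfrac13\eps a_3(z^2+2)\}+O_*(\eps^2).
\]
The left side has mean $u+v-1=0$, and $m_n=\eps(c'-a_3z^2/6)+O_*(\eps^2)$. The terms in $z^2$ cancel, so
\begin{equation}\label{cprime}
c'=-a_3/3=\eta_3/6
\end{equation}
for every level. Putting $b_j=a_j+\eps\zeta_j$ in (\ref{meq}) leads to
\begin{equation}\label{diff}
\sqrt n(T^*_{n,z}-\hat\theta_n)=\const+\frac{\eps^2}{6}\{z^2(\zeta_3-a_3\zeta_2)+\eta_3\zeta_2\}+O_*(\eps^3).
\end{equation}
For $r\ge0$ define the equivariant estimator
\begin{equation}\label{Sr}
S_{n,r}=\hat\theta_n+\frac{rb_3-\eta_3}{6nb_2},
\end{equation}
with $S_{n,r}=\hat\theta_n$ if $b_2=0$. It satisfies (\ref{diff}) with $r$ in place of $z^2$.

By (\ref{lead}), $\zeta_2$ and $\zeta_3-a_3\zeta_2$ are, up to $O_*(\eps)$, the normalized sums of
\[
q=\rho''-1-a_3\rho'\qquad\text{and}\qquad \chi=\rho'''-a_3\rho''-(a_4-a_3^2)\rho' .
\]
Both functions have mean zero. Put $\gamma^2=Eq^2$ and $\tau^2=E\chi^2$. The number $\gamma$ is Efron's (1975) curvature. If $q$ and $\chi$ are linearly independent and $r_0=-\eta_3E(q\chi)/\tau^2$, then
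\begin{equation}\label{square}
E(z^2\chi+\eta_3q)^2=\tau^2(z^2-r_0)^2+\eta_3^2\{\gamma^2-(Eq\chi)^2/\tau^2\},
\end{equation}
and the term in braces is positive. We apply Proposition \ref{excess}(c) and Lemma \ref{two} to (\ref{diff}), and use (\ref{square}) for the last part of the following theorem.

\begin{theorem}\label{fifth}
Assume {\rm(R)} and $a_2=1$.

{\rm(i)} For all $z>0$ and $r\ge0$,
\[
n^2e_n(\hat\theta;z)\to\frac z{36}E(z^2\chi+\eta_3q)^2,\qquad
n^2e_n(S_r;z)\to\frac{\tau^2}{36}z(z^2-r)^2 .
\]

{\rm(ii)} Every equivariant estimator satisfies the subsequence bound {\rm(\ref{bound})} with $k=2$ and $\sigma=\tau/6$. The estimators $S_{n,r}$ attain this bound.

{\rm(iii)} Let $\eta_3\neq0$, and let $1,\rho',\rho'',\rho'''$ be linearly independent. Then, for $r=\max(r_0,0)$, the second limit in {\rm(i)} is strictly smaller than the first for every $z>0$.
\end{theorem}

For example, the logistic density has $\eta_3=0$ and $\tau^2=27/175$, so $n^2e_n(\hat\theta;z)\to3z^5/700$. The method can be checked on unequal tails. There (\ref{root}) gives $m_n=\const-\eps c_0\zeta_2+O_*(\eps^2)$, so $ne_n(\hat\theta;u,v)\to h_0c_0^2\gamma^2$. This agrees with formula (3.13) of Venetiaan (2013).

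\subsection{Finding the exceptional densities}

Efficiency of order five at two levels requires $\tau=0$. This is equivalent to
\begin{equation}\label{ode}
\rho'''=\alpha\rho''+\beta\rho'
\end{equation}
for some constants $\alpha,\beta$. Indeed, integrating (\ref{ode}) against $f$ and $\rho'f$ forces $\alpha=a_3$ and $\beta=a_4-a_3^2$. We solve (\ref{ode}) subject to $\rho(x)\to\infty$ as $|x|\to\infty$.

If $\beta=\alpha=0$, then $f$ is normal. If $\beta=0\ne\alpha$, then $f$ is a log-gamma density,
\begin{equation}\label{lg}
f(x)\propto\exp(-ae^{\alpha x}+b\alpha x),\qquad a,b>0,\ \alpha\ne0.
\end{equation}
If $\beta\ne0$, then $\rho$ minus a constant solves $y''=\alpha y'+\beta y$. For $\beta<0$ the two characteristic roots have real parts of the same sign, or are simple and purely imaginary. Then $\rho$ is bounded on a half-line, which is excluded. For $\beta>0$ the roots are $\lambda>0$ and $-\mu<0$, and
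\begin{equation}\label{twoexp}
f(x)\propto\exp(-ae^{\lambda x}-be^{-\mu x}),\qquad a,b,\lambda,\mu>0,
\end{equation}
with $\alpha=\lambda-\mu$ and $\beta=\lambda\mu$. All these densities satisfy (R) and (\ref{ode}).

Suppose that $f$ is normal, log-gamma, or of the form (\ref{twoexp}) with $\lambda=\mu$. By the likelihood equation, $H(x)$ equals respectively
\[
x^2/2,\qquad nb(e^{\alpha\eps x}-1-\alpha\eps x),\qquad nb_2\lambda^{-2}(\cosh(\lambda\eps x)-1).
\]
For any $n$, choose constants $m_n,h_n$ such that $m_n\mp h_n$ are the $u$ and $1-u$ quantiles of $U$. Then (\ref{root}) holds for all samples with a nonrandom $c_n$. In the first two cases this is because $H$ is nonrandom. In the third, $H$ is even and $m_n=c_n=0$. As $H$ is strictly convex, $m_n$ is the global maximizer of $J$. The left side of (\ref{ident}) is then nonnegative for every equivariant $T_n$, so $h\ge h_n$. Consequently $e_n(\hat\theta;z)=0$.

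\subsection{Computation of the ninth order term}

There remains (\ref{twoexp}) with $\lambda\ne\mu$. Here $\eta_3=-2\alpha\ne0$, and $\gamma>0$ because $1,e^{\lambda x},e^{-\mu x}$ are linearly independent. Theorem \ref{fifth} gives
\begin{equation}\label{mlefail}
n^2e_n(\hat\theta;z)\to\alpha^2\gamma^2z/9>0 .
\end{equation}
For $\kappa\in\mathbb R$ let $T_n(\kappa)$ be the unique root $T$ of
\begin{equation}\label{Tk}
\sum_{i=1}^n\rho'(X_i-T)=\kappa .
\end{equation}
We first show that, on $\Omega_n$, $T^*_{n,z}$ is a translate of one of these estimators. Put
\[
g(x)=\frac1{\lambda+\mu}\Bigl(\frac{e^{\lambda x}-1}{\lambda}+\frac{e^{-\mu x}-1}{\mu}\Bigr).
\]
This function is strictly convex, $g(0)=g'(0)=0$, and $g''=1+\alpha g'+\beta g$. The solutions of (\ref{ode}) that vanish at $0$ are spanned by $g$ and $g'$, and the coefficient of $g'$ is the derivative at $0$. Hence $H(x)=nb_2g(\eps x)$, and for every $t$
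\begin{equation}\label{add}
g(t+y)-g(t)=R(t)g(y)+g'(t)g'(y)
\end{equation}
with some number $R(t)$. Moreover $T_n(\kappa)=\hat\theta_n-t$, where $nb_2g'(t)=\kappa$. For bounded $\kappa,\kappa'$ the mean value theorem gives
\begin{equation}\label{kk}
\sqrt n(T_n(\kappa)-T_n(\kappa'))=-\eps(\kappa-\kappa')\{1-\eps\zeta_2+O_*(\eps^2)\}.
\end{equation}

Define $y_-<0<y_+$ by $y_+-y_-=2\eps h_n$ and $g(y_-)=g(y_+)$. Take $t=\eps m_n-(y_++y_-)/2$. By (\ref{add}), equation (\ref{root}) becomes
\[
nb_2g'(t)=\kappa_n(z):=\frac{2c_nh_n}{g'(y_+)-g'(y_-)} .
\]
The right side is nonrandom, and it tends to $-\alpha/3$ by (\ref{cprime}). So $T_n(\kappa_n)=T^*_{n,z}+(y_++y_-)/2$ on $\Omega_n$. Since the tails are equal,
\begin{equation}\label{tails}
P(T_n(\kappa_n)>y_+)-P(T_n(\kappa_n)<y_-)\quad\text{is negligible}.
\end{equation}

Next we use (\ref{tails}) to find the $1/n$ term of $\kappa_n$. By (\ref{cond}) and (\ref{add}), the conditional density of $T_n(\kappa)$ at $y$ is $e^{-\kappa g'(y)}$ times a function of $g(y)$ and $Y$. Its unconditional density is therefore $e^{-\kappa g'(y)}$ times a function of $g(y)$.

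We make the smooth change of variable $w(y)=\operatorname{sign}(y)\sqrt{2g(y)}$ and write $g'(y)=\pi(w)$. Then $dy/dw=w/\pi(w)$. So $W=w(T_n(\kappa_n))$ has as its density an even function times $e^{-\kappa_n\pi(w)}w/\pi(w)$. Let $\pi_o$ and $\pi_e$ be the odd and even parts of $\pi$. For $w>0$, the ratio of this density at $w$ and at $-w$ is $e^{-2\vartheta(w)}$, where
\[
\vartheta(w)=\kappa_n\pi_o(w)+\artanh\frac{\pi_e(w)}{\pi_o(w)} .
\]
As $w(y_-)=-w(y_+)$, statement (\ref{tails}) says that
\begin{equation}\label{tanh}
E[\tanh\vartheta(|W|);\ |W|>w(y_+)]\quad\text{is negligible}.
\end{equation}

The differential equation for $g$ becomes $\pi\pi'=w(1+\alpha\pi+\beta w^2/2)$. We substitute $\pi(w)=w+p_2w^2+p_3w^3+p_4w^4+\cdots$ and compare coefficients:
\[
3p_2=\alpha,\qquad 2p_2^2+4p_3=\alpha p_2+\beta/2,\qquad 5(p_4+p_2p_3)=\alpha p_3 .
\]
This gives $p_2=\alpha/3$, $p_3=\alpha^2/36+\beta/8$ and $p_4=-2\alpha p_3/15$. Consequently
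\[
\frac{\artanh(\pi_e/\pi_o)}{\pi_o}=p_2+\Bigl(p_4-2p_2p_3+\frac{p_2^3}3\Bigr)w^2+O(w^4)=\frac\alpha3-Cw^2+O(w^4),
\]
where
\begin{equation}\label{C}
C=\frac{\alpha(8\alpha^2+81\beta)}{810}.
\end{equation}
Since $\alpha\ne0$ and $\beta>0$, the constant $C$ cannot vanish.

Put $\Delta_n=\kappa_n+\alpha/3$. For small $w$,
\[
\tanh\vartheta(w)=w(1+O(w^2))(\Delta_n-Cw^2+O(w^4)).
\]
Also $\sqrt nW=\xi_1+O_*(\eps)$ and $\sqrt n\,w(y_+)\to z$. So (\ref{tanh}) and uniform integrability give
\[
\Delta_n\Bigl(\int_z^\infty x\phi(x)\,dx+o(1)\Bigr)=\frac Cn\Bigl(\int_z^\infty x^3\phi(x)\,dx+o(1)\Bigr),
\]
that is,
\begin{equation}\label{kappa}
\kappa_n(z)=-\frac\alpha3+\frac{C(z^2+2)}{n}+o(n^{-1}).
\end{equation}

Inserting (\ref{kappa}) in (\ref{kk}) shows that Lemma \ref{two} applies with $k=4$ and $V_n=C\zeta_2$. For $r\in\mathbb R$ put
\[
\tilde S_{n,r}=T_n\bigl(-\alpha/3+C(r+2)/n\bigr).
\]
In the same way,
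\[
\sqrt n(T^*_{n,z}-\tilde S_{n,r})=\const+\eps^4(C(z^2-r)+o(1))\zeta_2+O_*(\eps^5),
\]
and Proposition \ref{excess}(c) gives
\begin{equation}\label{ninth}
n^4e_n(\tilde S_r;z)\to C^2\gamma^2z(z^2-r)^2 .
\end{equation}
So the bound (\ref{bound}), with $k=4$ and $\sigma=|C|\gamma$, is attained. The choice $r=-2$ gives the estimator $T_n(-\alpha/3)$. Together with Theorem \ref{fifth}, Section 4.2 and (\ref{mlefail}), this proves the main result.

\begin{theorem}\label{main}
Assume {\rm(R)} and consider intervals with equal tails. Exactly one of the following cases occurs.

{\rm(i)} The density is normal, log-gamma {\rm(\ref{lg})}, or of the form {\rm(\ref{twoexp})} with $\lambda=\mu$. Then $e_n(\hat\theta;z)=0$ for all $n$ and $z$.

{\rm(ii)} The density is of the form {\rm(\ref{twoexp})} with $\lambda\ne\mu$. Then the root $T_n$ of
\[
\sum_{i=1}^n\rho'(X_i-T_n)=(\mu-\lambda)/3
\]
has $e_n(T;z)=O(n^{-4})$, and so is efficient of order eight, at every level. No equivariant estimator is efficient of order nine at two different levels. The maximum likelihood estimator is efficient of order four at every level and of order five at none.

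{\rm(iii)} The density is none of these. Then the maximum likelihood estimator is efficient of order four at every level, and no equivariant estimator is efficient of order five at two different levels.
\end{theorem}

\section{Expansions for other one-parameter families}

The obstruction at order five does not depend on equivariance. Let $f_\theta$ be positive densities on $\mathbb R^d$, with $\theta$ in an open interval, and put $\ell_j(x,\theta)=\partial_\theta^j\log f_\theta(x)$. We assume the following.

\medskip\noindent
(R$'$) \emph{The function $\log f_\theta(x)$ is infinitely differentiable in $(x,\theta)$, and the Fisher information is positive. Every parameter value has a neighbourhood $B$ such that each moment of $\sup_{t\in B}|\ell_j(X,t)|$, $1\le j\le5$, under $P_\theta$ is bounded for $\theta\in B$.}
\medskip

We test $\theta_-$ against $\theta_+$, where $\theta_\pm=\theta\pm z\eps+s\eps^2$, and write $P_\pm$ for the two laws of the sample. The \emph{risk} of a test is the larger of its error probabilities. For a real statistic $T_n$, a \emph{$T$-test} rejects when $T_n$ is above a threshold, accepts when it is below, and may randomize at equality. Let $d_n(T;z,s)$ be the least risk of a $T$-test minus the least risk of any test. We call $T_n$ efficient of order $k$ at $\theta$ if $d_n(T;z,s)=o(n^{-(k-1)/2})$ for all $z>0$ and $s\in\mathbb R$.

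This is the testing form of the earlier criterion. For an equivariant estimator of location, the least risk of a $T$-test is $u$ exactly when the interval with both tails equal to $u$ has length $\theta_+-\theta_-$.

\subsection{Finding the minimax test}

Take $\theta=0$ and $E_0\ell_1^2=1$. Put $\mu_3=E_0\ell_3$ and $\nu=E_0\ell_1^3$. Condition (R$'$) permits differentiation under the integral sign, which gives $E_0\ell_2=-1$ and $\mu_3+3E_0\ell_1\ell_2+\nu=0$. In this section $\xi_j$ is the normalized sum of $\ell_j(\cdot,0)-E_0\ell_j$. Negligibility and $O_*$ refer to parameter values $\eps t$ with $t$ bounded. Let $Z_n$ be the vector of normalized sums for a basis of the span of $\ell_j-E_0\ell_j$, $j=1,2,3$.

We use two standard facts. First, if $1,g_1,\dots,g_k$ are smooth and linearly independent on a ball on which $X$ has a positive density, then $(g_1(X),\dots,g_k(X))$ satisfies Cram\'er's condition (cf.\ Bhattacharya and Ghosh (1978), Lemma 2.2). Second, Edgeworth expansions of every order hold uniformly over convex sets, and uniformly over laws with bounded moments, uniformly nonsingular covariances and a uniform Cram\'er condition (cf.\ Bhattacharya and Ranga Rao (1976), Section 20). Here the Cram\'er condition is uniform because $f_\theta\to f_0$ in $L^1$.

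Thus, up to any prescribed power of $\eps$, the probability that $Z_n$ lies in a convex set is the integral of an Edgeworth density. This density is bounded in absolute value by $Ke^{-|x|^2/K}$, and for large $n$ it is bounded below by a positive constant on any given compact set.

Under $P_{\eps t}$, the first three cumulants of $\xi_1$ are, up to $O(\eps^2)$,
\[
t+\eps(2\nu-\mu_3)t^2/6,\qquad 1+\eps\nu t,\qquad\eps\nu .
\]
Hence, for bounded $x$,
\[
P_{\eps t}\Bigl(\xi_1\le t+x+\frac\eps6\{(2\nu-\mu_3)t^2+3\nu tx+\nu(x^2-1)\}\Bigr)=\Phi(x)+O(\eps^2).
\]
Take $t=\pm z+\eps s$ and $x=\mp z$. It follows that the test $\{\xi_1>y^*\}$ has both errors equal to $\Phi(-z)+O(\eps^2)$, where
\begin{equation}\label{ystar}
y^*=\eps(s-\mu_3z^2/6-\nu/6).
\end{equation}

Now consider a test that decides by the sign of
\begin{equation}\label{form}
\xi_1-y_n+\eps^2l_n(Z_n)+O_*(\eps^3),
\end{equation}
with $l_n$ linear and with bounded coefficients. Its errors differ by $O(\eps^2)$ from those of $\{\xi_1>y_n\}$. For large $K$, its error under $P_-$ is therefore the smaller one if $y_n>y^*+K\eps^2$, and the larger one if $y_n<y^*-K\eps^2$. So equal errors force $y_n=y^*+O(\eps^2)$.

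The test $\psi^*$ of least risk is the likelihood ratio test with equal errors, say $u^*$. Write $dP_+/dP_-=\lambda_ne^{2zV}$, where $\lambda_n$ is its critical value. Taylor's formula gives
\[
\frac1{2z}\log\frac{dP_+}{dP_-}=\xi_1+\eps(\mu_3z^2/6-s)+\eps^2(s\xi_2+z^2\xi_3/6)+O_*(\eps^3).
\]
So $V$ has the form (\ref{form}). Consequently $\lambda_n\to1$ and
\begin{equation}\label{V}
V=\xi_1-y^*+\eps^2\{s\xi_2+z^2\xi_3/6+O(1)\}+O_*(\eps^3),
\end{equation}
where $O(1)$ is nonrandom. Any test $\psi$ with errors $u_-$ and $u_+$ satisfies the Neyman--Pearson identity
\begin{equation}\label{NP}
\lambda_n(u_--u^*)+(u_+-u^*)=\int|\psi-\psi^*|\,|dP_+-\lambda_ndP_-| .
\end{equation}

\subsection{Computation of the lower bound}

Suppose that $\ell_3(\cdot,0)$ is not a linear combination of $\ell_1(\cdot,0)$ and $\ell_2(\cdot,0)$. Put $\chi_n=\xi_3+\mu_3\xi_2$. This is the normalized sum of $\ell_3+\mu_3\ell_2$, which has mean zero. So $(\xi_1,\chi_n)$ has a nonsingular covariance matrix.

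Take $z_1<z_2$ and $s_i=\mu_3z_i^2/6$. With $N_n=\eps^{-2}(\xi_1+\eps\nu/6)$, formula (\ref{V}) for the two testing problems reads
\[
\eps^{-2}V_i=N_n+z_i^2\chi_n/6+O(1)+O_*(\eps),\qquad i=1,2 .
\]
For a large fixed $M$ consider the events
\[
B_\pm=\bigl\{|N_n+(z_1^2+z_2^2)\chi_n/12|\le1,\ \ M\le\pm\chi_n\le M+1\bigr\}.
\]
They are convex in $Z_n$ and have $P_0$-probability at least $\eps^2/K$. Apart from a negligible event, $V_1\le-\eps^2$ and $V_2\ge\eps^2$ on $B_+$, while $V_1\ge\eps^2$ and $V_2\le-\eps^2$ on $B_-$. The four likelihood ratios with respect to $P_0$ are bounded below there, because their logarithms are $\pm z_i\xi_1-z_i^2/2+O_*(\eps)$.

Let $\psi_1,\psi_2$ be $T$-tests for the two problems. They use the same statistic, so either $\psi_1\ge\psi_2$ everywhere or $\psi_1\le\psi_2$ everywhere. Hence $|\psi_1-\psi_1^*|+|\psi_2-\psi_2^*|\ge1$ on $B_+$ in the first case and on $B_-$ in the second, apart from the negligible event. Adding the two identities (\ref{NP}) gives, for large $n$ and every statistic $T_n$,
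\begin{equation}\label{lower}
d_n(T;z_1,s_1)+d_n(T;z_2,s_2)\ge K^{-1}n^{-2}.
\end{equation}

\subsection{Computation of the upper bound}

Let $\kappa$ be a continuously differentiable function, and let $T_n$ be a \emph{consistent root} of
\begin{equation}\label{score}
\sum_{i=1}^n\ell_1(X_i,T_n)=\kappa(T_n).
\end{equation}
By this we mean that, outside a negligible event, $T_n$ solves (\ref{score}) and lies in any given neighbourhood of $0$. Outside a negligible event, the difference of the two sides has derivative below $-n/2$ on a fixed neighbourhood of $0$. So such roots exist; the root nearest to $0$ is one. For the same reason, for bounded $r$, the difference $T_n-\eps^2r$ has the sign of
\[
V'=\eps\Bigl\{\sum_i\ell_1(X_i,\eps^2r)-\kappa(\eps^2r)\Bigr\}=\xi_1-\eps(r+\kappa(0))+\eps^2r\xi_2+O_*(\eps^3).
\]
This has the form (\ref{form}). So there is a $T$-test $\psi$ with equal errors and threshold $\eps^2r_n$, where $r_n$ is bounded and $\eps(r_n+\kappa(0))=y^*+O(\eps^2)$. For $r=r_n$ we get, with bounded constants $\beta_n$,
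\begin{equation}\label{VV}
V-V'=\eps^2\{z^2\chi_n/6+(\kappa(0)+\nu/6)\xi_2+\beta_n\}+O_*(\eps^3).
\end{equation}

Outside a negligible event, $\psi$ and $\psi^*$ differ only where $|V|\le|V-V'|$. We also have $|dP_+-\lambda_ndP_-|\le K|V|(dP_++dP_-)$. For $\eps^{1/2}\le\delta_n\le K$,
\begin{equation}\label{slab}
E_\pm\bigl[\,|V|;\ |V|\le\eps^2\delta_n(1+|Z_n|)\bigr]=O(\delta_n^2\eps^4).
\end{equation}
To see this, discard the negligible event $|Z_n|>\sqrt n$ and divide the remaining range of $Z_n$ into unit cubes. In the cube with centre $x$, the event lies in a slab of width $O(\eps^2\delta_n(1+|x|))$, and $|V|$ obeys the same bound. Summing the Edgeworth bounds over the cubes gives (\ref{slab}). By (\ref{NP}), (\ref{VV}) and (\ref{slab}), $d_n(T;z,s)=O(n^{-2})$.

Now let $\ell_3(\cdot,0)$ be a linear combination of $\ell_1(\cdot,0)$ and $\ell_2(\cdot,0)$, and let $\kappa(0)=-\nu/6$. Taking expectations shows that the coefficient of $\ell_2$ is $-\mu_3$. So $\chi_n$ is a multiple of $\xi_1=V+O_*(\eps)$, and (\ref{VV}) becomes
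\[
V'=(1+O(\eps^2))V-\eps^2\beta_n+O_*(\eps^3).
\]
Suppose that $\beta_n\ge b>0$ along a subsequence. Outside a negligible event we would have $\psi\le\psi^*$, with $\psi=0$ and $\psi^*=1$ on $\{0<V<b\eps^2/3\}$. This set has probability at least $\eps^2/K$ under both laws. Hence $u_-<u^*<u_+$, which contradicts the equality of the errors of $\psi$. The case $\beta_n\le-b$ is excluded in the same way. So $\beta_n\to0$, and (\ref{slab}) applies with $\delta_n\to0$. This gives $d_n(T;z,s)=o(n^{-2})$. Together with (\ref{lower}) we obtain the last result.

\begin{theorem}\label{general}
Assume {\rm(R$'$)} and fix $\theta$. Every consistent root of the likelihood equation has $d_n(T;z,s)=O(n^{-2})$, and so is efficient of order four at $\theta$. A sequence of statistics that is efficient of order five at $\theta$ exists if and only if $\ell_3(\cdot,\theta)$ is a linear combination of $\ell_1(\cdot,\theta)$ and $\ell_2(\cdot,\theta)$. In that case every consistent root of the median-modified score equation
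\[
\sum_{i=1}^n\ell_1(X_i,t)=-\frac{E_t\,\ell_1^3(X,t)}{6\,E_t\,\ell_1^2(X,t)}
\]
is efficient of order five at $\theta$.
\end{theorem}

For a location family the condition of Theorem \ref{general} is (\ref{ode}). In case (iii) of Theorem \ref{main}, order five is therefore unattainable in the testing sense for all statistics, equivariant or not.

\end{document}
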